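# A SHORT PROOF OF THE BELLMAN EQUATIONS FOR SHORTEST HYPERPATHS IN TRANSIT NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short, self-contained proof is given of Nguyen and Pallottino's theorem that the shortest hyperpath costs to a destination form the unique solution of the generalized Bellman equations. We assume that the frequencies and the waiting weight are positive, that every node can reach the destination, that no cycle has negative cost, and that every cycle of zero cost contains a stop. This covers the original setting. Given the other assumptions, the last one is also necessary for uniqueness. The proof of the theorem uses no merging of hyperpaths, labeling algorithm, duality or limit.

**Keywords :** transit network, shortest hyperpaths, common lines, Bellman equations.

## RÉSUMÉ

Nous donnons une preuve courte du théorème de Nguyen et Pallottino selon lequel les coûts des plus courts hyperchemins forment l'unique solution des équations de Bellman généralisées. Les fréquences et le poids de l'attente sont strictement positifs, la destination est accessible depuis chaque nœud, aucun circuit n'est de coût strictement négatif, et tout circuit de coût nul contient un arrêt.

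## 1. INTRODUCTION

The difficulty in carrying the principle of optimality over to transit networks is that a passenger's plan branches, and its branches may meet again.

Suppose that a traveler at a stop A will take whichever of two lines comes first, and has a best plan for continuing from each. The two plans may prescribe different choices at a later stop. They may also lead back to A. Their union is then not a hyperpath, so it is not evident that the value which Bellman's equation assigns to A can be achieved.

Chriqui and Robillard (1975) solved the problem of choosing lines at a single stop. Nguyen and Pallottino (1985) defined hyperpaths for a whole network and showed, in their Theorem 6, that the shortest hyperpath costs are the unique solution of a system of Bellman equations. Their shortest hyperpath algorithms rest on this theorem, and so does their method for computing equilibrium flows. Their proof relies on the assertion, made without proof, that shortest sub-hyperpaths can be modified so as to merge. For the converse they realize a solution by hyperpaths and examine a minimal counterexample.

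Several other approaches have since become available. Spiess and Florian (1989) express the problem as a linear program, construct a solution by a label-setting algorithm, and certify it by duality. Cominetti and Correa (2001) take the unique solution of the equations as the definition of the time to destination. The theory of stochastic shortest paths (Bertsekas and Tsitsiklis, 1991) solves the equations by an infinite-horizon analysis of policies which may cycle. A second argument is then needed to obtain an acyclic optimal policy; see Vladimirsky (2008) for arguments of this kind. When every node is a stop and arc costs vanish, the equations are equivalent to the 1-eikonal equation of Calder and Ettehad (2022), who obtain uniqueness from a perturbed maximum principle and existence from Perron's method.

The aim here is to dispense with these constructions. One half of Bellman's equation is immediate : a shortest hyperpath costs at least the right-hand side. We show that this inequality alone prevents suitably chosen best local decisions from forming a cycle. These decisions therefore define hyperpaths, whose costs give the other half. Nothing has to be merged, no algorithm or dual program is analyzed, and no cyclic policy is ever evaluated. The main argument consists of one sum around a cycle and two one-line inductions.

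The ingredients are classical, and the contribution is their arrangement into a direct proof. The closest earlier idea is the lemma of Bertsekas and Tsitsiklis (1991) that a policy satisfying a Bellman inequality terminates with probability one. Bertsekas (2019) has a counterpart for minimax paths, where termination means acyclicity. Treating the optimal cost as the least solution of an inequality goes back to Tarski (1955) and Strauch (1966). The rule used at a stop is that of Chriqui and Robillard, and we derive it by clearing denominators as in Dinkelbach (1967). The resulting linear form also underlies the dual program of Spiess and Florian.

Section 2 defines hyperpaths and their costs. Section 3 states the theorem and examines its hypothesis. Appendix A contains all the proofs, none of which relies on a cited result.

## 2. STRATEGIES, HYPERPATHS AND THEIR COSTS

The data are as follows :

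- $G=(N,E)$ = finite directed graph, with destination $t\in N$;
- $N^B$ = set of stops; the arcs leaving a stop are the boarding arcs;
- $N_i^+$ = set of successors of node $i$;
- $C_{ij}$ = fixed real cost of arc $(i,j)$;
- $\phi_{ij}>0$ = frequency of boarding arc $(i,j)$;
- $b>0$ = weight of the waiting time.

Arcs leaving $t$ and nodes with no path to $t$ belong to no hyperpath, and are removed. A set $T\subseteq N_i^+$ is *admissible* at $i\ne t$ if it is nonempty and, when $i$ is not a stop, has a single element.

**Definition 1 -** A *strategy* is an acyclic subgraph $p$ of $G$ containing $t$, in which the successors of each node $i\neq t$ form an admissible set $T_i$. It is a *hyperpath* (h-path) from $s$ if all its nodes can be reached from $s$ within $p$.

In an acyclic graph, the last condition means that $s$ is the only node without a predecessor. These are thus the transit hyperpaths of Nguyen and Pallottino. The branching probabilities and waiting cost at a stop $i\ne t$ of $p$ are

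$$\pi_{ij}=\phi_{ij}\Big/\sum_{k\in T_i}\phi_{ik},\qquad w_i=b\Big/\sum_{k\in T_i}\phi_{ik}.$$

At the other nodes, $\pi_{ij}=1$ and $w_i=0$.

**Definition 2 -** The *cost* of an h-path $p$ from $s$ is

$$f_p=\sum_{q}\Big(\prod_{(i,j)\in q}\pi_{ij}\Big)\sum_{(i,j)\in q}(w_i+C_{ij}),\tag{1}$$

where $q$ ranges over the paths from $s$ to $t$ in $p$. The least cost of an h-path from $s$ is denoted by $S_s$.

The minimum exists, since there are finitely many h-paths and any elementary path to $t$ is one. In particular, $S_t=0$.

For an admissible set $T$ and real labels $u_j$, put

$$H_i(T,u)=\begin{cases}\Big(b+\sum_{j\in T}\phi_{ij}(C_{ij}+u_j)\Big)\Big/\sum_{j\in T}\phi_{ij}, & i\in N^B,\\[2mm] C_{ij}+u_j, & i\notin N^B,\ T=\{j\}.\end{cases}\tag{2}$$

This quantity depends only on the labels $u_j$ with $j\in T$, and is increasing in each of them. For a node $i$ of a strategy $p$, let $p(i)$ be the part of $p$ reachable from $i$. We need the usual first-step recursion.

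**Theorem 1 -** For any strategy $p$, each $p(i)$ is an h-path from $i$, and the costs $f_i=f_{p(i)}$ satisfy

$$f_t=0,\qquad f_i=H_i(T_i,f),\quad i\ne t.\tag{3}$$

## 3. CHARACTERIZING SHORTEST HYPERPATHS : AN APPLICATION OF BELLMAN'S INEQUALITY

Let $B_i(u)$ be the minimum of $H_i(T,u)$ over the admissible sets $T$. The generalized Bellman equations are

$$u_t=0,\qquad u_i=B_i(u),\quad i\ne t.\tag{4}$$

When boarding arcs have zero cost, these are equations (32) of Nguyen and Pallottino. The minimum at a stop is described by the common-lines rule, which corresponds to their Theorem 7.

**Theorem 2 -** Let $i\ne t$ be a stop and $u$ any real vector. The set

$$D_i=\{j\in N_i^+\mid C_{ij}+u_j<B_i(u)\}\tag{5}$$

is nonempty and minimizes $H_i(\cdot,u)$. The minimizing sets are exactly those obtained from $D_i$ by adding any number of successors $j$ with $C_{ij}+u_j=B_i(u)$.

The *cost of a cycle* is the sum of its arc costs $C_{ij}$, without waiting costs. Our hypothesis is :

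> **(A)** No directed cycle has negative cost, and every directed cycle of zero cost contains a stop.

Nguyen and Pallottino work with positive costs, except on the boarding arcs, where the cost is taken to be zero. Condition (A) then holds. It also allows other arcs of zero or negative cost.

**Theorem 3 (Nguyen and Pallottino) -** Under (A), $S$ is the unique real solution of (4). Moreover, there is a single strategy $p$ such that $p(i)$ is a shortest h-path for every $i\in N$.

The last assertion says that shortest h-paths can be chosen compatibly. This was an input to the original proof, and here it is a by-product.

The next statement is not needed for Theorem 3. It shows that, among networks without negative cycles, (A) covers every case in which the solution is unique.

**Theorem 4 -** If no cycle has negative cost, then $S$ solves (4), and it is the only real solution if and only if (A) holds.

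Negative cycles cannot be allowed in general, even when waiting outweighs them. Take $b=4$ and a stop 1 with arcs $(1,2)$ and $(1,t)$, both of frequency 1 and cost 0. Let node 2, which is not a stop, have the single leaving arc $(2,1)$, of cost $-1$. Then $S_1=4$ and $S_2=3$, whereas $H_1(\{2,t\},S)=7/2<S_1$.

## CONCLUSION

Under (A), the characterization of shortest hyperpaths follows from two local facts. The cost of a decision increases with the labels of its successors, and a best decision at a stop need only use lines whose remaining cost is strictly below that of the decision.

The second fact yields acyclicity as soon as the labels satisfy Bellman's inequality. Applying it at that stage, before the equations are known, removes the need to merge hyperpaths or to construct a solution by other means.

## REFERENCES

BERTSEKAS, D.P. (2019). Robust Shortest Path Planning and Semicontractive Dynamic Programming. *Naval Research Logistics* 66, 15-37. arXiv:1608.01670.

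BERTSEKAS, D.P. and TSITSIKLIS, J.N. (1991). An Analysis of Stochastic Shortest Path Problems. *Mathematics of Operations Research* 16, 580-595.

CALDER, J. and ETTEHAD, M. (2022). Hamilton-Jacobi Equations on Graphs with Applications to Semi-Supervised Learning and Data Depth. arXiv:2202.08789.

CHRIQUI, C. and ROBILLARD, P. (1975). Common Bus Lines. *Transportation Science* 9, 115-121.

COMINETTI, R. and CORREA, J. (2001). Common-Lines and Passenger Assignment in Congested Transit Networks. *Transportation Science* 35, 250-267.

DINKELBACH, W. (1967). On Nonlinear Fractional Programming. *Management Science* 13, 492-498.

NGUYEN, S. and PALLOTTINO, S. (1985). Equilibrium Traffic Assignment for Large Scale Transit Networks. Publication #494, Centre de recherche sur les transports, Université de Montréal (revised October 1985).

SPIESS, H. and FLORIAN, M. (1989). Optimal Strategies : A New Assignment Model for Transit Networks. *Transportation Research* 23B, 83-102.

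STRAUCH, R.E. (1966). Negative Dynamic Programming. *Annals of Mathematical Statistics* 37, 871-890.

TARSKI, A. (1955). A Lattice-Theoretical Fixpoint Theorem and its Applications. *Pacific Journal of Mathematics* 5, 285-309.

VLADIMIRSKY, A. (2008). Label-Setting Methods for Multimode Stochastic Shortest Path Problems on Graphs. *Mathematics of Operations Research* 33, 821-838. arXiv:0707.0335.

## Appendix A

By *backward induction* on a strategy we mean induction in an order which starts at $t$ and places each node after its successors. Such an order exists because a strategy is acyclic.

**Theorem 1 -** Each $p(i)$ is an h-path, $f_t=0$, and $f_i=H_i(T_i,f)$ for $i\neq t$.

**Proof -** A walk in $p$ never repeats a node and can be continued until it reaches $t$. Hence $p(i)$ contains $t$. It inherits acyclicity and its successor sets from $p$, so it is an h-path.

By (1), $f_i$ is the expected cost of the walk which starts at $i$ and moves with the probabilities $\pi$. Thus $f_t=0$, and conditioning on the first arc gives

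$$f_i=\sum_{j\in T_i}\pi_{ij}(w_i+C_{ij}+f_j)=H_i(T_i,f).\qquad\blacksquare$$

**Theorem 2 -** At a stop, $D_i$ is nonempty, and the minimizing sets consist of $D_i$ together with any successors satisfying $C_{ij}+u_j=B_i(u)$.

**Proof -** Clearing the denominator in $H_i(T,u)\ge B_i(u)$ gives

$$\sum_{j\in T}\phi_{ij}\big(B_i(u)-C_{ij}-u_j\big)\le b,$$

with equality exactly for the minimizing sets. The empty set satisfies this strictly, since $b>0$. The minimizing sets are therefore the subsets of $N_i^+$ with the largest sum, namely those which contain every positive term and no negative term. As the largest sum is $b$, some term is positive. ∎

**Theorem 3 -** Under (A), $S$ is the unique real solution of (4), and one strategy attains $S_i$ at every node $i$.

**Proof -** Below, $u$ is a real vector with $u_t=0$, and $i$ ranges over $N-\{t\}$.

**a)** *$S_i\ge B_i(S)$ for all $i$.*

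Apply (3) to a shortest h-path from $i$. Since $f_j\ge S_j$ at each of its nodes,

$$S_i=H_i(T_i,f)\ge H_i(T_i,S)\ge B_i(S).$$

**b)** *If $u_i\ge B_i(u)$ for all $i$, then $S_i\le B_i(u)$ for all $i$.*

At each node choose a set $T_i$ minimizing $H_i(\cdot,u)$, taking $T_i=D_i$ at the stops. Every chosen arc $(i,j)$ satisfies

$$C_{ij}+u_j\le B_i(u)\le u_i,$$

and the first inequality is strict at a stop. Summed around a cycle of chosen arcs, these inequalities would give that cycle a cost at most zero, and below zero if it contains a stop. This contradicts (A), so the chosen arcs form a strategy.

Backward induction now gives $f_i\le u_i$. Indeed $f_t=u_t$, and if $f_j\le u_j$ for all $j\in T_i$, then

$$S_i\le f_i=H_i(T_i,f)\le H_i(T_i,u)=B_i(u)\le u_i.\tag{A.1}$$

The same chain proves b).

**c)** *If $u_i\le B_i(u)$ for all $i$, then $u\le S$.*

On any h-path, backward induction gives

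$$f_i=H_i(T_i,f)\ge H_i(T_i,u)\ge B_i(u)\ge u_i.$$

Apply this to a shortest h-path from each node.

By a), we may take $u=S$ in b). The two ends of (A.1) then coincide, so $S$ solves (4) and the chosen strategy attains every $S_i$. Any solution $u$ of (4) satisfies $S\le u$ by b) and $u\le S$ by c). ∎

**Remark -** Nodes with no path to $t$ may be kept, provided that (A) still holds, labels range over $(-\infty,+\infty]$, and an empty minimum is $+\infty$. At such nodes $S_i=B_i(S)=+\infty$. Steps a) and c) are unchanged at the other nodes. Step b) is carried out on the nodes with finite $u_i$, since a set containing a node of infinite label has infinite value.

**Theorem 4 -** Without negative cycles, $S$ solves (4), and it is the only real solution if and only if (A) holds.

**Proof -** Adding $\varepsilon>0$ to every arc cost makes (A) true. The family of h-paths does not depend on the costs, so $S$ is continuous in $\varepsilon$. Each $B_i$ is continuous in the costs and labels. Applying Theorem 3 and letting $\varepsilon\to0$ shows that $S$ solves (4).

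Under (A), uniqueness is part of Theorem 3. If (A) fails, there is a cycle $Z$ of zero cost containing no stop. Choose a node $z$ on $Z$ and give the arc $(z,t)$ the cost $S_z-1$, creating the arc if necessary. If it was already present, this lowers its cost, because the arc alone is an h-path. No cycle is affected. By the first paragraph, the new shortest costs $S'$ solve the new equations, and $S'_z\le S_z-1$.

The inequalities $S'_i\le C_{ij}+S'_j$ on the arcs of $Z$ add up to an equality, so each is an equality. The minimum at $z$ is thus attained on the arc of $Z$ leaving $z$, and it keeps its value when the change to $(z,t)$ is undone. Hence $S'$ solves the original equations and differs from $S$. ∎
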